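\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theor}{Theorem}[section]
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lem}[theor]{Lemma}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bD{\mathbb{D}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}

\begin{document}

\title{Cox regression with recalled lifetimes\\ and an unknown recall curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many surveys an examination shows whether an event has occurred, and its date is obtained only if it can be recalled. We study Cox's model when the probability of recall is an unspecified function of the time elapsed since the event, so that censoring is informative. The covariates are bounded, the examination time is always recorded, and its conditional density on a compact interval is any measurable function between two known positive bounds. We give explicit inversion formulae and build $\sqrt n$-consistent, asymptotically normal estimators of the coefficients and, away from the end of follow-up, of the cumulative baseline hazard. Apart from boundedness and nondegeneracy, the hazard and the recall curve only need to have, between them, half a \emph{logarithmic} derivative. Every monotone recall curve has this smoothness. With slightly more, and when the hazard and the probabilities of recalling and of forgetting stay away from zero, the information bound is attained. The threshold is sharp. In the model without covariates we determine the minimax rate for a survival probability on the whole logarithmic scale: it goes from the current status rate $n^{-1/3}$ to $n^{-1/2}$, which is reached exactly at the threshold.
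\end{abstract}

\section{Introduction}

Lifetimes are often collected after the fact. A subject with covariates $Z$ is examined once, at time $C$, and one learns whether the event time $T$ has passed. If it has, the date can sometimes be recovered from memory or from records. The outcome is a duration $X$ and a label $A$, with
\begin{equation}\label{data}
\left\{
\begin{array}{lll}
X=T\le C & \mbox{if} & A=0,\\
X=C<T & \mbox{if} & A=1,\\
X=C\ge T & \mbox{if} & A=2.
\end{array}\right.
\end{equation}
When no date is recovered these are current status data. The coefficients of a Cox model can then be estimated at rate $n^{-1/2}$ (Huang, 1996), but a distribution function with a bounded density only at rate $n^{-1/3}$ (Groeneboom \& Wellner, 1992).

Patilea \& Rolin (2006) supposed that the date is recovered with a constant probability. Bordes \emph{et al.} (2020) combined this mechanism with proportional hazards. They showed that the cumulative baseline hazard is an explicit functional of the law of the observations and estimated it at rate $n^{-1/2}$. The parametric rates known for other mixtures of exact and censored lifetimes (Huang, 1999; Kim \emph{et al.}, 2010) also rely on noninformative censoring.

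However, an old event is harder to date than a recent one. Mirzaei Salehabadi \emph{et al.} (2015) therefore let the recall probability be a function $p(C-T)$ of the elapsed time, in a parametric model. Mirzaei Salehabadi \& Sengupta (2015, 2016) studied identification and proposed likelihood estimators, with and without Cox regression, taking for $p$ a step function; they proved consistency in the case without covariates. Yefenof \emph{et al.} (2018) considered a different mechanism, in which reporting depends on $T$ itself. For an unspecified function $p(C-T)$ we know of no rate of convergence, limit law or efficient estimator. In particular, it was not known whether recalled dates still bring the parametric rate.

This paper answers that question. As in the work on recall data, and unlike Bordes \emph{et al.} (2020), we assume that $C$ is recorded for every subject. Its conditional density $g$ lies between known bounds, but is otherwise arbitrary. We say that a function has $\gamma$ logarithmic derivatives when, roughly, its $k$th Fourier coefficient can be multiplied by $(\log|k|)^\gamma$ and remain square summable. Let the baseline hazard have $\gamma_1\ge0$ such derivatives and let $p$ have $\gamma_2\ge0$. Under the boundedness and positivity conditions of section \ref{sec:res}, we prove three results.
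\begin{enumerate}
\item If $\gamma_1+\gamma_2\ge1/2$, weighted Cox and Breslow estimators are $\sqrt n$-consistent and asymptotically normal.
\item If $\gamma_1+\gamma_2>1/2$, they can be modified so as to attain the information bound.
\item Without covariates, the minimax rate for $\bP(T\le t_0)$ at an interior point is $n^{-r}$, where
\begin{equation}\label{rate}
r=\min\left\{\frac12,\ \max\left(\frac{1+\gamma_2}{3},\ \frac{1+2\gamma_1+2\gamma_2}{4}\right)\right\}.
\end{equation}
Hence the parametric rate is attainable if and only if $\gamma_1+\gamma_2\ge1/2$.
\end{enumerate}

The smallness of this threshold deserves a comment. The problem reduces to integrating a regression function observed under an unknown design. Such problems are notoriously hard when the functions are rough (Robins \& Ritov, 1997), and in the usual missing data model on the line the parametric rate requires \emph{H\"older} exponents that sum to at least $1/2$ (Robins \emph{et al.}, 2009). Here any positive H\"older exponent is more than enough. The reason is that the lifetime density, the recall curve and $g$ are evaluated at $t$, $u$ and $t+u$. They can create a bias only by oscillating at a common frequency, and $n$ observations suffice to control exponentially many frequencies.

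Several ingredients come from elsewhere. Product densities on a triangle are familiar from right truncation (Lagakos \emph{et al.}, 1988). Our weights are minimum-norm balancing weights in the sense of Zubizarreta (2015), Athey \emph{et al.} (2018) and Hirshberg \& Wager (2021), and we analyse them, as is usual, by comparison with the true inverse density. Reaching an information bound through many moment restrictions goes back to Chamberlain (1987).

Section \ref{sec:model} describes the model and its inversion, and section \ref{sec:est} the estimators. The results are stated in section \ref{sec:res} and proved in the Appendix.

\section{Recalled and current status lifetimes}\label{sec:model}

\subsection{The latent model}

Time is scaled so that $C\in[0,1]$. We allow $T\in(0,\infty]$, and $Z\in\bR^q$. Let $\Delta\in\{0,1\}$ indicate recall. Then $A=1$ if $T>C$, while on $\{T\le C\}$ we have $A=0$ if $\Delta=1$ and $A=2$ if $\Delta=0$. We observe $O=(X,A,C,Z)$ and write $V=(C,Z)$ and $U=C-X$.

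\medskip\noindent\textbf{A1:} Assume that:
\begin{itemize}
\item[\textbf{a})] $T$ and $C$ are independent given $Z$, and $C$ has a positive conditional density $g(c|z)$ on $[0,1]$;
\item[\textbf{b})] on $\{T\le C\}$, $\bP(\Delta=1\mid T,C,Z)=p(C-T)$ for a measurable $p:[0,1]\to[0,1]$;
\item[\textbf{c})] for $t\in[0,1]$, $S(t|z)=\bP(T>t\mid Z=z)=\exp\{-e^{\beta_0^\top z}\Lambda(t)\}$, where $\Lambda(t)=\int_0^t\lambda(s)ds$.
\end{itemize}
Let $f(t|z)$ be the conditional density of $T$ on $[0,1]$, let $F(t)=\bP(T\le t)$ and $\Pi(u)=\int_0^up(s)ds$. The parameter is $\theta_0=(\beta_0,\Lambda,\Pi)$.

A constant $p$ gives the mechanism of the first model of Bordes \emph{et al.} (2020). Their formula for the hazard fails for other curves. For example, without covariates and for continuous $\lambda$, it gives at the origin
$$
\lambda(0)\,\frac{\bE\,p(C)}{\bE\{p(C-T)\mid T\le C\}}.
$$
If $C$ is uniform and $\lambda>0$, the conditional density of $C-T$ is proportional to the decreasing function $F(1-u)$. The ratio is then smaller than one for every strictly decreasing $p$.

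\subsection{Inversion formulae}

Let $Q$ be the law that $O$ would have if $C$ were uniform and independent of $Z$, that is
$$
Qa=\bE\{a(O)/g(C|Z)\}.
$$
Under $Q$, given $Z=z$, the pair $(X,U)$ has on $\{A=0\}$ the sub-density
\begin{equation}\label{prod}
f(t|z)p(u),\qquad t,u\ge0,\quad t+u\le1 .
\end{equation}
The current status part of the data separates the two factors. Integrating by parts,
$$
D(u):=Q\{(1-u-C)_+\one(A\ne1)\}=\int_0^{1-u}(1-u-c)F(c)dc=\frac12\int_0^{1-u}(1-u-t)^2F(dt).
$$
Comparing with \eqref{prod}, we get, as long as $D(u)>0$,
\begin{equation}\label{invP}
\Pi(u)=Q\left\{\frac{(1-C)^2}{2D(U)}\one(A=0,U\le u)\right\}.
\end{equation}
Put $u_t=\min(1/2,1-t)$. If $\Pi(u_t)>0$, then \eqref{prod} also gives, for bounded $\phi$,
\begin{equation}\label{invF}
\bE\{\phi(Z)\one(T\le t)\}=Q\left\{\frac{\phi(Z)\one(A=0,U\le1/2,X\le t)}{\Pi(u_X)}\right\}.
\end{equation}
Thus the law of $(T,Z)$ before time $1$ is an explicit functional of $Q$.

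\section{Semiparametric estimation}\label{sec:est}

Let $O_1,\dots,O_n$ be independent copies of $O$. We suppose that $Z\in[-1,1]^q$, and that $1/L\le g\le L$ for a known $L$.

\subsection{The weights}

We estimate $Q$ by $\bQ_na=n^{-1}\sum_iW_ia(O_i)$, without estimating $g$. The imbalance of a vector $w\in\bR^n$ for a function $\phi(c,z)$ is
$$
\cI(w;\phi)=\frac1n\sum_{i=1}^n\left\{w_i\phi(C_i,Z_i)-\int_0^1\phi(c,Z_i)dc\right\}.
$$
For $k\in\mathbb Z$ and a multi-index $j\in\mathbb N^q$ of length $|j|$, let $\phi_{kj}(c,z)=e^{\ii\pi kc}z^j$. With $\ell(x)=\log(e+|x|)$, define the tolerances
$$
\eta_{kj}=\begin{cases}
n^{-1/2}/\log n&\mbox{if }\max(|k|,|j|)\le\log n,\\
32L\,2^{|j|}\{\ell(k)/n\}^{1/2}&\mbox{otherwise.}
\end{cases}
$$
The weights are
\begin{equation}\label{prog}
W=\arg\min\Big\{\sum_iw_i^2:\ w\in[0,2L]^n,\ |\cI(w;\phi_{kj})|\le\eta_{kj}\mbox{ for all }k,j\Big\},
\end{equation}
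and $W_i=1$ if the constraints cannot be met. They depend on $V_1,\dots,V_n$ only.

A constraint with $\eta_{kj}\ge3L$ is void, so \eqref{prog} is a finite convex program. Its size is exponential in $n$. When $p$ or $\lambda$ has bounded variation, Theorem \ref{th:iid} below still holds if only the frequencies $|k|\le n^2$ are kept.

\subsection{The weighted partial likelihood}

Let $D_n$ and $\widehat\Pi$ be obtained from the definition of $D$ and from \eqref{invP} on replacing $Q$ by $\bQ_n$ and $D$ by $D_n$. In view of \eqref{invF}, set
$$
\varpi_i=\frac{W_i\one(A_i=0,U_i\le1/2)}{\widehat\Pi(u_{X_i})},\qquad
E_n(t;\beta)=\frac1n\sum_{i=1}^ne^{\beta^\top Z_i}\{1-\varpi_i\one(X_i<t)\}.
$$
Fix $\tau\in(0,1)$ and a compact convex set $B\subset\bR^q$. We define $\widehat\beta$ as a maximizer over $B$ of
$$
\mathcal L_n(\beta)=\frac1n\sum_{i:X_i\le\tau}\varpi_i\{\beta^\top Z_i-\log E_n(X_i;\beta)\},
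$$
and, for $t<1$,
$$
\widehat\Lambda(t)=\frac1n\sum_{i:X_i\le t}\frac{\varpi_i}{E_n(X_i;\widehat\beta)},\qquad
\widehat S(t|z)=\exp\{-e^{\widehat\beta^\top z}\widehat\Lambda(t)\}.
$$
Write $\widehat\theta=(\widehat\beta,\widehat\Lambda,\widehat\Pi)$. An expression that is not defined is set to zero. On compact subsets of $[0,1)$ this happens with probability tending to zero.

\subsection{Variance reduction}\label{sec:vr}

The model imposes restrictions on $Q$ that $\widehat\theta$ does not use. Consider the countably many test functions
\begin{equation}\label{tests}
a=b(C)Z^j\one(A=1)\qquad\mbox{and}\qquad a=b_1(X)b_2(U)Z^j\one(A=0).
\end{equation}
Here $b,b_1,b_2$ are tent functions of height one with rational knots in $(0,1)$, and the right endpoints of the supports of $b_1$ and $b_2$ sum to less than one. The conditional means under $Q$ given $Z=z$ are, respectively,
\begin{equation}\label{mu}
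\mu_a(z;\theta_0)=z^j\int b(c)S(c|z)dc,\qquad
\mu_a(z;\theta_0)=-z^j\int b_1'(t)S(t|z)dt\int b_2'(u)\Pi(u)du .
\end{equation}
Enumerate the residuals $\bQ_na-n^{-1}\sum_i\mu_a(Z_i;\widehat\theta)$ as $R_1,R_2,\dots$

Let $\psi$ be a coordinate of $\beta_0$, or $\Lambda(t)$ for some $t<1$, and let $\widehat\psi$ be its estimator. Given integers $J$ and $N$, form $N+N^2$ disjoint batches of size $m=\lfloor n/(N+N^2)\rfloor$. Within each batch compute the weights and the statistic
$$
\widehat\psi(x)=\widehat\psi-\sum_{l=1}^Jx_lR_l,\qquad x\in[-J,J]^J .
$$
Let $\widehat x$ minimize the sample variance of $\widehat\psi(x)$ over the first $N$ batches. The estimator $\widetilde\psi$ is the average of $\widehat\psi(\widehat x)$ over the other $N^2$ batches.

\section{Asymptotic results}\label{sec:res}

For a function $y$ on $[0,1]$ and $\gamma>0$, put
$$
\omega_y(s)=\int_0^{1-s}|y(t+s)-y(t)|^2dt,\qquad
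[y]_\gamma^2=\int_0^1\omega_y(s)\{\log(e/s)\}^{2\gamma-1}\frac{ds}s,
$$
and let $[y]_0=0$. All these seminorms are finite if $y$ has bounded variation, or is H\"older continuous of any positive order. The borderline case below is
$$
[y]_{1/2}^2=\frac12\int_0^1\!\!\int_0^1\frac{|y(t)-y(s)|^2}{|t-s|}ds\,dt,
$$
whose finiteness is the Kolmogorov--Seliverstov--Plessner condition from the theory of Fourier series.

\begin{itemize}
\item[\textbf{A2:}] $Z\in[-1,1]^q$ has a positive definite variance, $\beta_0$ is interior to $B$, and $1/L\le g\le L$.
\item[\textbf{A3:}] $\lambda$ is bounded, and $\Lambda(t)>0$ and $\Pi(t)>0$ for every $t>0$.
\item[\textbf{A4:}] $[\lambda]_{\gamma_1}+[p]_{\gamma_2}<\infty$, where $\gamma_1,\gamma_2\ge0$.
\end{itemize}
The estimators do not use $\gamma_1$ or $\gamma_2$. For a monotone recall curve, \textbf{A4} holds with $\gamma_1=0$ and any $\gamma_2$, so that no smoothness at all is asked of $\lambda$ or $g$.

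\begin{theor}[I.i.d. representation]\label{th:iid}
Assume \textbf{A1}--\textbf{A4} with $\gamma_1+\gamma_2\ge1/2$, and let $\sigma<1$. Uniformly in $t\in[0,\sigma]$,
$$
\sqrt n\begin{pmatrix}\widehat\beta-\beta_0\\ \widehat\Lambda(t)-\Lambda(t)\\ \widehat\Pi(t)-\Pi(t)\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\frac{a^\theta_t(O_i)-\bE\{a^\theta_t(O_i)\mid V_i\}}{g(C_i|Z_i)}+o_{\bP}(1),
$$
where $a_t^\theta=(a^\beta,a_t^\Lambda,a_t^\Pi)$ is the bounded function given in \eqref{aP}--\eqref{aB}. The left side converges weakly in $\bR^q\times\ell^\infty([0,\sigma])^2$ to a tight centred Gaussian process.
\end{theor}

The delta method yields the following consequence.

\begin{cor}[Conditional survival and cure rate]
Under the conditions of Theorem \ref{th:iid}, for each $z$ the process $\sqrt n\{\widehat S(\cdot|z)-S(\cdot|z)\}$ has a tight centred Gaussian limit in $\ell^\infty([0,\sigma])$. If moreover $\bP(\sigma<T<\infty)=0$, then $\widehat S(\sigma|z)$ is a $\sqrt n$-consistent and asymptotically normal estimator of $\bP(T=\infty\mid Z=z)$.
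\end{cor}

When a limit variance is positive, splitting the sample into a fixed number of batches gives asymptotically exact Student intervals. Since constant recall means that $\Pi$ is linear, that hypothesis can also be checked.

\begin{theor}[Efficiency]\label{th:eff}
There are deterministic sequences $J=J_n\to\infty$ and $N=N_n\to\infty$, not depending on the law of the data, with the following property. Whenever \textbf{A1}--\textbf{A4} hold with $\gamma_1+\gamma_2>1/2$, and $\lambda$, $p$ and $1-p$ are bounded away from zero,
$$
\sqrt n(\widetilde\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*(O_i)+o_{\bP}(1),
$$
where $\varphi^*$ is the efficient influence function for $\psi$ when $\beta_0$, $\lambda$, $p$ and the law of $(C,Z)$ are unknown.
\end{theor}

This is an attainability result. The sequences come from a diagonal argument, and we give no practical rule for choosing them.

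For $R\ge4$, let $\cP(\gamma_1,\gamma_2,R)$ be the set of models satisfying \textbf{A1}, \textbf{A2} and
$$
1/R\le\lambda\le R,\qquad 1/R\le p\le1-1/R,\qquad[\lambda]_{\gamma_1}\le R,\qquad[p]_{\gamma_2}\le R.
$$
When there are covariates, we also require the smallest eigenvalue of the variance of $Z$, and the distance from $\beta_0$ to the boundary of $B$, to be at least $1/R$.

\begin{theor}[Minimax rate]\label{th:mm}
Consider the model without covariates. Let $\gamma_1,\gamma_2\ge0$, $L\ge2$, $R\ge4$ and $t_0\in(0,1)$, and define $r$ by \eqref{rate}. There is a constant $K$ such that, for all large $n$,
$$
K^{-1}n^{-r}\le\inf_{\widehat F}\ \sup_{\cP(\gamma_1,\gamma_2,R)}\bE|\widehat F-F(t_0)|\le Kn^{-r},
$$
where the infimum is over all estimators.
\end{theor}

For a recall curve without smoothness, $\gamma_2=0$, there are three regimes. If $\gamma_1\le1/6$, the rate is $n^{-1/3}$, as if no date had been recalled. If $1/6\le\gamma_1\le1/2$, it is $n^{-(1+2\gamma_1)/4}$. From $\gamma_1=1/2$ on, it is the rate for right-censored data. An independent covariate with a null coefficient adds no information, so the lower bound also limits the estimation of $\Lambda(t_0)$ in Cox's model. It does not concern $\beta_0$.

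\section{Appendix}

\subsection{Notation}

Let $P$ be the law of $O$, $\bP_n$ the empirical measure and $g_i=g(C_i|Z_i)$. The letter $K$ denotes constants that do not depend on $n$. The $\varepsilon_i$ are independent random signs, independent of the data. We write $\|b\|_{BV}$ for the supremum norm plus the total variation. Functions on $[0,1]$ are extended by zero, and
$$
\cF v(\xi)=\int v(t)e^{-\ii\xi t}dt,\qquad\|v\|_\gamma^2=\int|\cF v(\xi)|^2\ell(\xi)^{2\gamma}d\xi.
$$
For a bounded function $a(O)$, put $m_a(V)=\bE\{a(O)\mid V\}$, $\bar m_a(z)=\int_0^1m_a(c,z)dc$ and
$$
\bD_na=\frac1n\sum_{i=1}^n\big[W_i\{a(O_i)-m_a(V_i)\}+\bar m_a(Z_i)-Qa\big].
$$
Then
\begin{equation}\label{dec}
\bQ_na-Qa=\bD_na+\cI(W;m_a).
\end{equation}
We use symmetrization, the contraction principle and Dudley's entropy bound in their standard forms (Ledoux \& Talagrand, 1991; van der Vaart \& Wellner, 1996).

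\subsection{The weighted empirical measure}

\begin{lem}\label{lem:w}
Under \textbf{A2}, the program \eqref{prog} is feasible with probability tending to one, uniformly in the law of $V$. For each such law, $\bE\{n^{-1}\sum_i(W_i-1/g_i)^2\}\to0$.
\end{lem}

\begin{proof}
Let $\rho$ be the product of Lebesgue measure on $[0,1]$ and the law of $Z$. Let $\cI_0(\phi)$ be the imbalance of the weights $1/g_i$. It is an average of $n$ independent centred variables, bounded by $2L\|\phi\|_\infty$ and of variance at most $L\int|\phi|^2d\rho$.

Partition $[0,1]\times[-1,1]^q$ into $O((\log n)^K)$ boxes $I$ with sides at most $(\log n)^{-q-4}$. Call $I$ heavy if $\rho(I)\ge n^{-1/4}$. Put $d_I=\cI_0(\one_I)/\rho(I)$ for heavy boxes, $d_I=0$ for the others, and
$$
W_i'=(1-d_I)/g_i\quad\mbox{when }V_i\in I.
$$
Since $\bE|d_I|\le Ln^{-1/4}$, we have $\sum_I|d_I|\le n^{-1/5}$ with probability tending to one. In that case $W'\in[0,2L]^n$. Let $\phi^\circ$ equal the $\rho$-average of $\phi$ on each heavy box, and zero elsewhere. Then
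\begin{equation}\label{imb}
\cI(W';\phi)=\cI_0(\phi-\phi^\circ)-\sum_Id_I(\bP_n-P)(\phi\one_I/g).
\end{equation}
Take $\phi=\phi_{kj}$. By Hoeffding's inequality and a union bound, with probability tending to one the last sum is, for all $k$ and $j$, of modulus at most
$$
Kn^{-1/5}\{(\log n+|j|+\ell(k))/n\}^{1/2}\le\eta_{kj}/2.
$$

Consider now the first term of \eqref{imb}. If $\max(|k|,|j|)>\log n$, Hoeffding's inequality bounds the probability that its modulus exceeds $\eta_{kj}/2$ by $4\exp\{-4^{|j|+1}\ell(k)\}$. The sum over these indices is the tail of a convergent series. If $\max(|k|,|j|)\le\log n$, the oscillation of $\phi_{kj}$ on a box is at most $K(\log n)^{-q-3}$, so that $\int|\phi-\phi^\circ|^2d\rho\le K(\log n)^{-2q-6}$. Chebyshev's inequality then bounds the same probability by $K(\log n)^{-2q-4}$, and there are $O((\log n)^{q+1})$ such indices. Hence $W'$ is feasible with probability tending to one. All the bounds depend only on $L$ and $q$.

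By minimality, $n^{-1}\sum W_i^2\le P(g^{-2})+o_\bP(1)$. The constraints imply that $n^{-1}\sum W_i\phi(V_i)\to P(\phi/g)$ in probability for every $\phi$ in the span of the $\phi_{kj}$. This span is dense in $L^1$ of the law of $V$ and the weights are bounded, so the convergence holds for $\phi=1/g$. Expanding the square gives $n^{-1}\sum(W_i-1/g_i)^2\to0$ in probability, and therefore in mean.
\end{proof}

\begin{lem}\label{lem:f}
Let $y$ be bounded on $[0,1]$, let $\|b\|_{BV}\le1$ and $v=by$. For $\gamma>0$ and $x\ge2$,
$$
\sum_{|k|\ge x}\ell(k)^{2\gamma}|\cF v(\pi k)|^2\le K\int_0^{x^{-1/2}}\{\omega_y(s)+s\}\{\log(e/s)\}^{2\gamma-1}\frac{ds}s .
$$
For $\gamma\ge0$, both the sum over all $k$ and $\|v\|_\gamma^2$ are at most $K(1+[y]_\gamma^2)$. The constant depends only on $\gamma$ and $\|y\|_\infty$.
\end{lem}

\begin{proof}
For $0<s\le1$ the function $v(\cdot+s)-v$ is supported in $[-1,1]$, and its squared $L^2$ norm is at most $2\omega_y(s)+Ks$. By Parseval's identity that squared norm equals
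$$
2\sum_k\sin^2(\pi ks/2)|\cF v(\pi k)|^2=\frac2\pi\int\sin^2(\xi s/2)|\cF v(\xi)|^2d\xi.
$$
Integrate against $\{\log(e/s)\}^{2\gamma-1}ds/s$. For $|\xi|\ge x$, the range $|\xi|^{-1}\le s\le|\xi|^{-1/2}$ lies in $[0,x^{-1/2}]$. On that range $\log(e/s)$ is comparable to $\ell(\xi)$, and the integral of $\sin^2(\xi s/2)/s$ is at least $\ell(\xi)/K$. This proves the inequality and its analogue for the Fourier integral. The low frequencies, and the case $\gamma=0$, are covered by Parseval's identity.
\end{proof}

Let $\mathcal A$ be the class of functions
$$
b_1(X)b_2(U)\phi(Z)\one(A=0),\qquad b(C)\phi(Z)\one(A=1),\qquad b(C)\phi(Z).
$$
Here $b_1,b_2$ are right-continuous with $BV$ norm at most one, $b$ is $1$-Lipschitz and bounded by one, and $\phi$ is the restriction of an entire function bounded by one on the complex polydisc of radius $4$.

\begin{lem}\label{lem:q}
Under the conditions of Theorem \ref{th:iid}:
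\begin{enumerate}
\item $\sup_{a\in\mathcal A}|\bQ_na-Qa-\bD_na|=o_\bP(n^{-1/2})$;
\item $\sqrt n\,\bD_n$ is bounded in probability on $\mathcal A$, and asymptotically equicontinuous for the $L^2(P)$ distance;
\item replacing $W_i$ by $1/g_i$ changes $\bD_n$ by $o_\bP(n^{-1/2})$ uniformly on $\mathcal A$, and $\sqrt n$ times the resulting process has a tight Gaussian limit.
\end{enumerate}
If $\gamma_1+\gamma_2>1/2$, the first two statements hold uniformly over $\cP(\gamma_1,\gamma_2,R)$.
\end{lem}

\begin{proof}
1. Let $a$ be of the first type. Cauchy's formula gives
$$
b_1(t)\phi(z)e^{\beta_0^\top z}S(t|z)=\sum_jz^jb_{1j}(t),\qquad\|b_{1j}\|_{BV}\le K4^{-|j|}.
$$
Hence $m_a(c,z)=\sum_jz^j\{(b_{1j}\lambda)*(b_2p)\}(c)$. Each convolution is continuous and supported in $[0,2]$. Its Fourier series on that interval gives
$$
m_a=\sum_{k,j}m_{kj}\phi_{kj},\qquad m_{kj}=\tfrac12\,\cF(b_{1j}\lambda)(\pi k)\,\cF(b_2p)(\pi k).
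$$
Since $\ell^{1/2}\le\ell^{\gamma_1}\ell^{\gamma_2}$, the Cauchy--Schwarz inequality and Lemma \ref{lem:f} show that
\begin{equation}\label{wiener}
\sum_{|k|\ge x}\ell(k)^{1/2}|m_{kj}|\le4^{-|j|}\zeta(x),\qquad x\ge0,
\end{equation}
for a bounded function $\zeta$ that does not depend on $a$. In particular the series converges absolutely, and represents $m_a$ at every point. One of $\gamma_1,\gamma_2$ is positive, so the tail bound of Lemma \ref{lem:f} gives $\zeta(x)\to0$ as $x\to\infty$. Over $\cP(\gamma_1,\gamma_2,R)$ one can take $\zeta(x)=K\ell(x)^{1/2-\gamma_1-\gamma_2}$.

For the other two types, the coefficient of $z^j$ in $m_a$ is a Lipschitz function of $c$ with norm at most $K4^{-|j|}$. Its even $2$-periodic extension satisfies $\sum_k(1+k^2)|m_{kj}|^2\le K16^{-|j|}$, which again implies \eqref{wiener}. Thus, when \eqref{prog} is feasible,
$$
\sqrt n\,|\cI(W;m_a)|\le\sqrt n\sum_{k,j}\eta_{kj}|m_{kj}|\le K\Big\{\frac1{\log n}+\zeta(\log n)+\sum_{|j|>\log n}2^{-|j|}\Big\}\to0.
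$$
We conclude by \eqref{dec} and Lemma \ref{lem:w}.

2. Symmetrize the first part of $\bD_n$ conditionally on the $V_i$. For the second part use $\bar m_a(Z)=\bE(a/g\mid Z)$, Jensen's inequality and symmetrization. By the contraction principle, for any subclass of $\mathcal A-\mathcal A$,
\begin{equation}\label{sym}
\bE\sup_a|\bD_na|\le6L\,\bE\sup_a\Big|\frac1n\sum_i\varepsilon_ia(O_i)\Big|.
\end{equation}
The $\epsilon$-entropy of $\mathcal A$ in $L^2$ of any probability measure is at most $K/\epsilon$, by the bounds for smooth and for monotone functions (van der Vaart \& Wellner, 1996, Theorems 2.7.1 and 2.7.5). For a bounded class with this entropy, the symmetrized empirical process is bounded and asymptotically equicontinuous in mean, uniformly in $P$ (\emph{ibid.}, sections 2.5.1 and 2.8.2).

3. Condition on the $V_i$, symmetrize, and apply Dudley's bound with the probability measure proportional to $\sum_i(W_i-1/g_i)^2\delta_{O_i}$. The supremum of the change in $\sqrt n\,\bD_n$ has conditional mean at most $K\{n^{-1}\sum(W_i-1/g_i)^2\}^{1/2}$, which tends to zero by Lemma \ref{lem:w}. With the weights $1/g_i$ the process is an average of bounded centred i.i.d.\ terms, and \eqref{sym} still holds. This gives weak convergence.
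\end{proof}

If $p$ or $\lambda$ has bounded variation, one factor of $m_{kj}$ is $O(1/|k|)$, and $\sum_j\sum_{|k|>n^2}|m_{kj}|=O(1/n)$. The same bound holds for the two Lipschitz types. The constraints with $|k|>n^2$ are then unnecessary, as announced in section \ref{sec:est}.

\subsection{Proof of Theorem \ref{th:iid}}

We may assume $\sigma\ge\max(\tau,1/2)$. Say that $\widehat Y$ is a \emph{good} estimator of a Lipschitz function $Y$ on $[0,\sigma]$, with gradient $(a_t)$, if:
\begin{itemize}
\item its total variation is $O_\bP(1)$;
\item $\sqrt n(\widehat Y-Y)$ is bounded in probability and asymptotically equicontinuous;
\item $\sup_t|\widehat Y(t)-Y(t)-\bD_na_t|=o_\bP(n^{-1/2})$.
\end{itemize}
Goodness is preserved by taking left limits and by the time change $t\mapsto u_t$. By Taylor's formula, it is preserved by smooth functions of finitely many estimators. It is also preserved by integration. Indeed, with $\delta_l=\widehat Y_l-Y_l$,
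$$
\int_0^t\widehat Y_1d\widehat Y_2-\int_0^tY_1dY_2=\int_0^t\delta_1dY_2+\int_0^tY_1d\delta_2+\int_0^t\delta_1d\delta_2.
$$
After an integration by parts, the first two terms are bounded linear maps of $(\delta_1,\delta_2)$ for the supremum norm, and they preserve equicontinuity. Approximating $\delta_1$ by a step function of mesh $s$ bounds the third term by
$$
\|\delta_2\|_{BV}\sup_{|t-t'|\le s}|\delta_1(t)-\delta_1(t')|+Ks^{-1}\|\delta_1\|_\infty\|\delta_2\|_\infty .
$$
Letting $n\to\infty$ and then $s\to0$ shows that it is $o_\bP(n^{-1/2})$. In each case the gradient is given by the chain rule.

By Lemma \ref{lem:q}, the following processes are good:
$$
D_n(t),\qquad\bQ_n\{(1-C)^2\one(A=0,U\le t)\},\qquad\bQ_n\{\phi(Z)\one(A=0,U\le1/2,X\le t)\},
$$
the last one uniformly in the functions $\phi$ allowed in $\mathcal A$. For the second, expand $(1-X-U)^2$ as a sum of products. Note also that $(\bP_n-P)\phi(Z)=\bD_n\phi(Z)$. By \textbf{A3}, $D(t)$ and $\Pi(u_t)$ stay away from zero on $[0,\sigma]$. Therefore $\widehat\Pi$ is good, with gradient
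\begin{equation}\label{aP}
a_u^\Pi=\frac{(1-C)^2}{2D(U)}\one(A=0,U\le u)-\one(A\ne1)\int_0^u\frac{(1-s-C)_+}{D(s)}\Pi(ds).
\end{equation}

For a bounded function $\kappa(t,z)$ that equals $\kappa(\infty,z)$ for $t>\sigma$, let $\kappa_0(t,z)=\kappa(t,z)-\kappa(\infty,z)$ and
\begin{equation}\label{aK}
a[\kappa]=\kappa(\infty,Z)+\frac{\kappa_0(X,Z)\one(A=0,U\le1/2)}{\Pi(u_X)}-\int_0^\sigma\frac{\bE\{\kappa_0(t,Z)f(t|Z)\}}{\Pi(u_t)}\,a^\Pi_{u_t}\,dt .
\end{equation}
The rules above show that $n^{-1}\sum_i\varpi_i\phi(Z_i)\one(X_i\le t)$ is a good estimator of \eqref{invF}, with gradient $a[\phi(Z)\one(T\le t)]$. Hence $E_n(t;\beta)$ is a good estimator of $\bE\{e^{\beta^\top Z}\one(T\ge t)\}$, with gradient $a[e^{\beta^\top Z}\one(T\ge t)]$. The same holds for its derivatives in $\beta$, uniformly on $B$.

It follows that $\mathcal L_n$ and its first two derivatives converge uniformly on $B$. The limit is that of Cox's log partial likelihood for the lifetimes $T$ censored at $\tau$. Its gradient vanishes at $\beta_0$, and its Hessian is at most $-\mathrm{Var}(Z)/K$ on $B$. So $\widehat\beta$ is consistent, and solves the score equation with probability tending to one. Set
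$$
e_0(t)=\bE\{e^{\beta_0^\top Z}\one(T\ge t)\},\qquad\bar z(t)=\bE\{Ze^{\beta_0^\top Z}\one(T\ge t)\}/e_0(t),
$$
$$
M(t)=\one(T\le t)-e^{\beta_0^\top Z}\Lambda(T\wedge t),
$$
and let $\Sigma$ be minus the limiting Hessian at $\beta_0$. The score and $\widehat\Lambda$ are the usual Cox and Breslow functionals of the good processes above. Expanding them in $\beta$ and applying the chain rule gives the complete-data influence functions (Andersen \& Gill, 1982),
$$
\kappa^\beta=\Sigma^{-1}\int_0^\tau(Z-\bar z)dM,\qquad\kappa_t^\Lambda=\int_0^t\frac{dM}{e_0}-\Big(\int_0^t\bar z\,d\Lambda\Big)^{\!\top}\kappa^\beta,
$$
transported by the linear map \eqref{aK}. Thus, with
\begin{equation}\label{aB}
a^\beta=a[\kappa^\beta],\qquad a_t^\Lambda=a[\kappa_t^\Lambda],
\end{equation}
we have, uniformly on $[0,\sigma]$,
\begin{equation}\label{exp}
\widehat\theta-\theta_0=\bD_na^\theta+o_\bP(n^{-1/2}).
\end{equation}
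The integration by parts that led to \eqref{invP}, done conditionally on $Z$, shows that $\bar m_a=0$ for $a=a_u^\Pi$. Then $\bar m_{a[\kappa]}(Z)=\bE(\kappa\mid Z)$, which vanishes for $\kappa^\beta$ and $\kappa_t^\Lambda$. The theorem now follows from the third part of Lemma \ref{lem:q}, since all the linear maps involved are bounded. \qed

\medskip

The derivation of \eqref{exp} used only the first two parts of Lemma \ref{lem:q}, and bounds that are uniform over $\cP(\gamma_1,\gamma_2,R)$. So \eqref{exp} holds uniformly over that class when $\gamma_1+\gamma_2>1/2$.

\subsection{Proof of Theorem \ref{th:eff}}

In this section $\cP$ is a class $\cP(\gamma_1,\gamma_2,R)$ with $\gamma_1+\gamma_2>1/2$. The notations $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$.

\paragraph{Expansion of the residuals.}
The maps \eqref{mu} are twice differentiable in $\theta$ for the supremum norm on some $[0,\sigma]$. Let $\dot\mu_a$ be the derivative of $\bE\mu_a(Z;\theta)$ at $\theta_0$. It is given by integrals against bounded kernels, and its empirical version differs from it by $O_\bP(n^{-1/2})$ in operator norm. By Lemma \ref{lem:q} and \eqref{exp}, the residual attached to the test function $a$ is
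$$
R_l=\bD_na_l+o_\bP(n^{-1/2}),\qquad a_l=a-\bar m_a-\dot\mu_a(a^\theta).
$$
Let $a_0$ be the component of $a^\theta$ that corresponds to $\psi$. All the $a_l$ are bounded and have $\bar m_{a_l}=0$. For a sample of size $m$, put
$$
G_{m,l}=\frac1{\sqrt m}\sum_{i=1}^mW_i\{a_l(O_i)-m_{a_l}(V_i)\},\qquad\varphi_l=\frac{a_l-m_{a_l}}g .
$$
For each $l$, uniformly over $\cP$, the variable $G_{m,l}$ is centred, has a bounded fourth moment, and
\begin{equation}\label{unif}
\sqrt m(\widehat\psi-\psi)=G_{m,0}+o_\bP(1),\qquad\sqrt m\,R_l=G_{m,l}+o_\bP(1)\quad(l\ge1).
\end{equation}
For each fixed $P$, Lemma \ref{lem:w} also gives
\begin{equation}\label{L2}
\bE\Big\{G_{m,l}-m^{-1/2}\sum_i\varphi_l(O_i)\Big\}^2\to0.
\end{equation}

\paragraph{The scores.}
Perturb $(\beta_0,\lambda,p)$ additively in a direction $(\dot\beta,\dot\lambda,\dot p)$, where $\dot\lambda$ and $\dot p$ are polynomials. Let $\dot\Lambda(t)=\int_0^t\dot\lambda$, and let $\dot\psi$ be the derivative of $\psi$. The score $s$ is the conditional expectation given $O$ of
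$$
\int_0^C(\dot\beta^\top Z+\dot\lambda/\lambda)dM+\one(T\le C)\Big\{\frac{(\Delta-p)\dot p}{p(1-p)}\Big\}(C-T).
$$
Hence $\bE(s\mid V)=0$, and on $\{A\ne2\}$,
\begin{equation}\label{score}
s=-e^{\beta_0^\top Z}\{\dot\beta^\top Z\,\Lambda(X)+\dot\Lambda(X)\}+\one(A=0)\Big\{\dot\beta^\top Z+\frac{\dot\lambda}\lambda(X)+\frac{\dot p}p(U)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{sbound}
\|s\|^2\le K\Big\{|\dot\beta|^2+\int_0^1(1-t)(\dot\lambda^2+\dot p^2)(t)dt\Big\}.
\end{equation}
Let $\mathcal T$ be the closure of this space of scores. By density of the polynomials, it contains the score of every direction for which the right side of \eqref{sbound} is finite.

Fix a polynomial direction and put $S_m=m^{-1/2}\sum_is(O_i)$. We claim that
\begin{equation}\label{cov}
\sup_{\cP}\big|\bE(G_{m,l}S_m)-\dot\psi\,\one(l=0)\big|\to0.
\end{equation}
Take any sequence $P_m\in\cP$, and a subsequence along which $(G_{m,l},S_m)$ converges in law to $(G,S)$. Then $S$ is centred normal, with some variance $v$. Perturb $P_m$ by $y/\sqrt m$ times the direction. The perturbed law eventually belongs to $\cP(\gamma_1,\gamma_2,2R)$. The likelihood ratio of one observation is $1+ys/\sqrt m+O(1/m)$ uniformly, with $s$ bounded, because this is true of the latent data. By Le Cam's third lemma, under the perturbed law the corresponding statistic in \eqref{unif}, still centred as under $P_m$, has a limit law with mean $\bE\{G\exp(yS-y^2v/2)\}$. Applying \eqref{unif} to the perturbed law itself shows that this mean is $y\dot\psi\one(l=0)$. Differentiating at $y=0$ gives $\bE(GS)=\dot\psi\one(l=0)$, and \eqref{cov} follows by uniform integrability.

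By \eqref{L2} and \eqref{cov}, $\langle\varphi_0,s\rangle=\dot\psi$, and $\varphi_l\perp\mathcal T$ for $l\ge1$. The scores for the law of $V$ are functions of $V$, so they are orthogonal to $\mathcal T$ and to $\varphi_0$. The efficient influence function $\varphi^*$ is therefore the projection of $\varphi_0$ on $\mathcal T$ (van der Vaart, 1998, section 25.3).

\paragraph{The residuals exhaust the restrictions.}
Let $s\in L^2(P)$ satisfy $\bE(s\mid V)=0$ and $s\perp\varphi_l$ for all $l\ge1$. We show that $s\in\mathcal T$. Define $(\dot\beta,\dot\Lambda,\dot\Pi)=Q(a^\theta s)$. By \eqref{aP}, $\dot\Pi$ vanishes at zero and has a derivative $\dot p$ that is square integrable on every $[0,\sigma]$, $\sigma<1$. By \eqref{aK},
$$
Q(a[\kappa]s)=\bE\int_0^\sigma\kappa_0(t,Z)f(t|Z)y(t,Z)dt
$$
for a square integrable $y$ that does not depend on $\kappa$. Taking $\kappa=\kappa_t^\Lambda$ shows that $\dot\Lambda$ also vanishes at zero and has a derivative $\dot\lambda$ that is square integrable on every $[0,\sigma]$.

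Since $\langle\varphi_l,s\rangle=Q(a_ls)$, the orthogonality says that $Q(as)=\dot\mu_a(\dot\beta,\dot\Lambda,\dot\Pi)$ for every test function \eqref{tests}. Differentiating \eqref{mu}, we see that the right side is the $Q$-mean of $a$ times the right side of \eqref{score}. The test functions determine measures on $\{A\ne2\}$, up to null boundary sets. Hence \eqref{score} holds almost surely on that event.

Its restriction to $\{A=1\}$ shows that $\dot\Lambda\in L^2[0,1]$. Its restriction to $\{A=0\}$ then shows that $(\dot\lambda/\lambda)(t)+(\dot p/p)(u)$ is square integrable on the triangle $t+u\le1$. Where $t\ge1/2$ we have $u\le1/2$, so the second summand is square integrable there. Thus $\int(1-t)\dot\lambda^2(t)dt<\infty$, and symmetrically for $\dot p$. So $s$ agrees on $\{A\ne2\}$ with an element of $\mathcal T$. Their difference is a function of $V$ times $\one(A=2)$ with conditional mean zero, and hence vanishes.

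We conclude that $\varphi_0-\varphi^*$ lies in the closed span of $\varphi_1,\varphi_2,\dots$ Thus, over finitely supported sequences $x$,
\begin{equation}\label{inf}
\inf_x\Big\|\varphi_0-\sum_{l\ge1}x_l\varphi_l\Big\|=\|\varphi^*\|.
\end{equation}

\paragraph{Choice of the sequences.}
The laws in the theorem are covered by countably many classes $\cP$. Let $\cP_J$ be the union of the first $J$ of them, and enumerate the polynomial directions with rational coefficients. Put $G_m(x)=G_{m,0}-\sum_{l=1}^Jx_lG_{m,l}$ and $v_m(x)=\bE G_m(x)^2$.

By the fourth moment bounds there is $N(J)\ge J$ with the following property. For every $m$ and every $P\in\cP_J$, with probability at least $1-1/J$, the sample variance of $G_m(x)$ over $N(J)$ batches is within $1/J$ of $v_m(x)$ for all $x\in[-J,J]^J$. By \eqref{unif} and \eqref{cov}, there is next $n(J)$ such that, for $n\ge n(J)$ and $P\in\cP_J$:
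\begin{itemize}
\item $m\ge J$, and the difference in \eqref{cov} is at most $J^{-3}$ for $l\le J$ and the first $J$ directions;
\item with probability at least $1-1/J$, replacing $\sqrt m\{\widehat\psi(x)-\psi\}$ by $G_m(x)$ changes by at most $1/J$ both the sample variance over the first $N$ batches and the sum over the others, for all $x\in[-J,J]^J$.
\end{itemize}
Choose $J_n\to\infty$ with $n\ge n(J_n)$ for large $n$, and $N_n=N(J_n)$.

Now fix $P$. For every fixed finitely supported $x$ we have $v_m(\widehat x)\le v_m(x)+o_\bP(1)$. So \eqref{L2} and \eqref{inf} give $v_m(\widehat x)\le\|\varphi^*\|^2+o_\bP(1)$. Condition on the first $N$ batches and consider one of the others. For every rational direction, the covariance of $G_m(\widehat x)$ with $S_m$ tends to $\dot\psi=\langle\varphi^*,s\rangle$. These scores are dense in $\mathcal T$. By the Cauchy--Schwarz inequality, the covariance with $S_m^*=m^{-1/2}\sum_i\varphi^*(O_i)$ therefore tends in probability to $\|\varphi^*\|^2$. Hence the conditional variance of $G_m(\widehat x)-S_m^*$ is $o_\bP(1)$.

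These differences are conditionally centred and independent across the $N^2$ batches, so their sum divided by $N$ is $o_\bP(1)$. Since $mN^2/n\to1$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:mm}: the upper bound}

Put $\gamma=\gamma_1+\gamma_2$. The class grows when the exponents decrease, so we may assume $\gamma\le1/2$. Let $d=(1-t_0)/2$. The main step is a bound for convolutions in which one factor has a short support.

\begin{lem}\label{lem:r}
Let $dn^{-1/3}\le h\le1$. There is a random variable $Y$ with $\bE Y\le K$ such that, for all $v_1,v_2\in L^2(\bR)$ with $v_1$ supported in an interval of length $h$,
$$
\Big|\frac1n\sum_{i=1}^n\varepsilon_i(v_1*v_2)(C_i)\Big|\le Y\,(n^{-1/2}+h^{1/2}n^{-\gamma})\,\|v_1\|_{\gamma_1}\|v_2\|_{\gamma_2}.
$$
\end{lem}

\begin{proof}
Let $\nu(\xi)=n^{-1}\sum_i\varepsilon_ie^{\ii\xi C_i}$ and
$$
H(\xi)^2=\int|\nu(\xi+y)|^2\frac{h\,dy}{\pi(1+h^2y^2)}=\frac1{n^2}\sum_{i,l}\varepsilon_i\varepsilon_le^{\ii\xi(C_i-C_l)}\Gamma_{il},\qquad\Gamma_{il}=e^{-|C_i-C_l|/h}.
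$$
The matrix $\Gamma$ is positive semidefinite with trace $n$. Its operator norm is at most its largest row sum. This is at most $K$ times the largest number of $C_i$ in a cell of a grid of mesh $h$. Exponential moments of the binomial law give $\bE\|\Gamma\|\le K\{nh+\log(2/h)\}\le Knh$.

We use Talagrand's inequality: a convex $1$-Lipschitz function of independent signs exceeds its median by $x$ with probability at most $4e^{-x^2/8}$ (Ledoux \& Talagrand, 1991, chapter 1). Given the $C_i$, the variable $nH(\xi)$ is a convex function of the signs, with Lipschitz constant $\|\Gamma\|^{1/2}$ and median at most $\sqrt{2n}$. It never exceeds $(n\|\Gamma\|)^{1/2}$. Take a union bound over the integers $\xi$, and note that $H(\xi)\le KH(\xi')$ for $|\xi-\xi'|\le1$. This gives a variable $Y$ with $\bE Y\le K$ such that, for all real $\xi$,
\begin{equation}\label{H}
H(\xi)\le Y\big[n^{-1/2}+h^{1/2}\min\{1,(\ell(\xi)/n)^{1/2}\}\big].
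\end{equation}

The sum in the lemma equals $(2\pi)^{-1}\int\cF v_1\,\cF v_2\,\nu$. So its modulus is at most
$$
\|v_2\|_{\gamma_2}\Big(\int|\cF v_1|^2|\nu|^2\ell^{-2\gamma_2}\Big)^{1/2}.
$$
Write $v_1=\chi v_1$, where $\chi$ is a smooth cutoff at scale $h$, so that $|\cF\chi(y)|\le Kh(1+h|y|)^{-3}$. By the Cauchy--Schwarz inequality, $|\cF v_1|^2\le K|\cF v_1|^2*|\cF\chi|$. The last integral is therefore at most $K\int|\cF v_1(\xi)|^2I(\xi)d\xi$, where
$$
I(\xi)=\int|\nu(\xi+y)|^2\,\ell(\xi+y)^{-2\gamma_2}\frac{h\,dy}{(1+h|y|)^3}.
$$
If $|\xi|\le h^{-2}$, then $h\ell(\xi)\le K$ and $I(\xi)\le KH(\xi)^2\le KY^2/n$. If $|\xi|>h^{-2}$, then $\ell(\xi)\le K\ell(\xi+y)\ell(hy)$, because either $|\xi+y|\ge|\xi|/2$ or $h|y|\ge|\xi|^{1/2}/2$. Using $2\gamma_2\le1$, \eqref{H} and $\min(1,x)\le x^{2\gamma}$, we get in this case
$$
I(\xi)\le K\ell(\xi)^{-2\gamma_2}H(\xi)^2\le KY^2\{n^{-1}+hn^{-2\gamma}\ell(\xi)^{2\gamma_1}\}.
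$$
Integrating against $|\cF v_1|^2$ proves the lemma.
\end{proof}

Let $a(O)$ be bounded, and let $\mathcal M$ be the set of all regression functions $m_a$ that arise in $\cP(\gamma_1,\gamma_2,R)$. Choose $w\in[0,L]^n$ minimizing $\sup_{\phi\in\mathcal M}|\cI(w;\phi)|$, and estimate $Qa$ by $n^{-1}\sum w_ia(O_i)$. The weights $1/g_i$ are among the candidates. By symmetrization and contraction, the mean absolute error is at most
\begin{equation}\label{quad}
L(Pa^2/n)^{1/2}+2L\,\bE\sup_{\phi\in\mathcal M}\Big|\frac1n\sum_i\varepsilon_i\phi(C_i)\Big|.
\end{equation}
Take $h=dn^{2r-1}$ and $b_h(t)=\{1-(t-t_0)/h\}\one(t_0<t\le t_0+h)$. We apply this construction to
$$
\begin{array}{ll}
a_1=h^{-1}\one(A\ne1,\ t_0<C\le t_0+h),\quad&a_2=b_h(X)\one(A=0,U\le d),\\[3pt]
a_3=(d-X)_+\one(A=0,U\le d),&a_4=\one(A\ne1,\ C\le d).
\end{array}
$$
By \eqref{prod}, $Qa_2=\Pi(d)\int b_h\,dF$ and $Qa_3=\Pi(d)\,Qa_4$. Also $Qa_1=F(t_0)+\int b_h\,dF$. Hence
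$$
F(t_0)=Qa_1-\frac{Qa_2\;Qa_4}{Qa_3}.
$$
Over the class, $Qa_2\in[0,Rh]$, $Qa_3\in[1/K,1]$ and $Qa_4\in[0,1]$. Project the estimators on these intervals and plug them in. If $e_l$ is the mean absolute error for $Qa_l$, the risk is at most $e_1+Ke_2+Kh(e_3+e_4)$.

For $a_1$ and $a_4$, the regression function is a multiple of $F$ restricted to a fixed interval. Summation by parts and Doob's inequality in \eqref{quad} give $e_1\le K(nh)^{-1/2}$ and $e_4\le Kn^{-1/2}$.

For $a_2$, the regression function is $v_1*v_2$ with $v_1=b_hS\lambda$ and $v_2=p\one_{[0,d]}$. By Lemma \ref{lem:f}, $\|v_1\|_{\gamma_1}$ and $\|v_2\|_{\gamma_2}$ are bounded, and clearly $\|v_1\|_0\le Kh^{1/2}$. Lemma \ref{lem:r}, applied with $(\gamma_1,\gamma_2)$ and with $(0,\gamma_2)$, gives
$$
e_2\le K\{n^{-1/2}+\min(h^{1/2}n^{-\gamma},\,hn^{-\gamma_2})\}.
$$
The same lemma with an interval of length one gives $e_3\le Kn^{-\gamma}$. So the risk is at most
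$$
K\{(nh)^{-1/2}+\min(h^{1/2}n^{-\gamma},\,hn^{-\gamma_2})\}.
$$
The first term is of order $n^{-r}$. So is $h^{1/2}n^{-\gamma}$ when $r=(1+2\gamma)/4$, and so is $hn^{-\gamma_2}$ when $r=(1+\gamma_2)/3$. \qed

\subsection{Proof of Theorem \ref{th:mm}: the lower bound}

Let $P_0$ correspond to $\lambda=1$, $p=1/2$ and $g=1$. If $\gamma>1/2$, it suffices to compare $P_0$ with the model where $\lambda=1+n^{-1/2}$, whose chi-square divergence from $P_0$ is $O(1/n)$. Assume now that $\gamma\le1/2$.

\paragraph{The alternatives.}
Let $h_0=\min(t_0,1-t_0)/2$. For a small constant $\epsilon>0$, put
$$
h=h_0n^{2r-1},\qquad\delta=\epsilon n^{-\gamma_2},\qquad\alpha=\epsilon n^{1+\gamma_2-3r}.
$$
Since $3r\ge1+\gamma_2$ and $4r\ge1+2\gamma$,
\begin{equation}\label{par}
\alpha\le\epsilon,\qquad\alpha^2hn^{2\gamma_1}\le\epsilon^2,\qquad n\delta^2\alpha^2h^3\le\epsilon^4,\qquad\delta\alpha h=\epsilon^2h_0n^{-r}.
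\end{equation}
Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and let $b(t)=\alpha h\chi\{(t-t_0)/h\}$. Let $k_n=\lceil K_1^n\rceil$, with $K_1\ge2$ chosen below. For an integer $k\in(k_n,2k_n]$, define $P_k$ by
\begin{gather*}
f_k(t)=e^{-t}+b'(t)\{\delta-16\cos(2\pi kt)\},\\
p_k(u)=\tfrac12\{1+\tfrac\delta2\cos(2\pi ku)\},\qquad g_k(c)=1+\tfrac12\cos(2\pi kc).
\end{gather*}
The remaining mass of $T$ is placed at infinity. Integration by parts gives
\begin{equation}\label{Fk}
F_k(t)=1-e^{-t}+\delta b(t)+O(1/k_n).
\end{equation}

These models belong to the class when $\epsilon$ is small and $n$ is large. The pointwise bounds are clear. For the seminorms, suppose that $y$ is within $\vartheta$ of a constant in $L^2[0,1]$ and that $\|y'\|_{L^2}\le k\vartheta$. Then $\omega_y(s)\le4\vartheta^2\min(1,k^2s^2)$, and so $[y]_{\gamma'}\le K\vartheta(\log k)^{\gamma'}\le K\vartheta n^{\gamma'}$ for each $\gamma'$. This applies to $p_k$ with $\vartheta=K\delta$, and to $\lambda_k=f_k/(1-F_k)$ with $\vartheta=K\alpha h^{1/2}$. By \eqref{par}, both seminorms are at most $K\epsilon$.

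\paragraph{The averaged law.}
The density $\varrho_k$ of $P_k$ equals $f_k(t)p_k(u)g_k(t+u)$ on $\{A=0\}$. On $\{A=1\}$ it equals $g_k(1-F_k)$, and on $\{A=2\}$ it equals $g_k(F_k-f_k*p_k)$, where
$$
(f_k*p_k)(c)=\tfrac12F_k(c)-2\delta b(c)\cos(2\pi kc)+O(1/k_n).
$$
Expand these products using \eqref{Fk}, and recall that $\cos x\cos y\cos(x+y)$ has mean $1/4$. Apart from the $O(1/k_n)$ remainders, the terms that do not oscillate form the density
$$
\bar\varrho=\begin{cases}
e^{-t}/2&\mbox{on }\{A=0\},\\
e^{-c}-\delta b(c)&\mbox{on }\{A=1\},\\
(1-e^{-c})/2+\delta b(c)&\mbox{on }\{A=2\}.
\end{cases}
$$
On $\{A=0\}$ the interaction of the three cosines has cancelled the change $\delta b'$ in the lifetime density. Let $\bar P$ be the corresponding probability. By \eqref{par},
\begin{equation}\label{chi}
\chi^2(\bar P,P_0)\le K\delta^2\int b^2\le K\epsilon^4/n.
\end{equation}

\paragraph{The frequency cannot be found.}
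We have $\varrho_k\le K_0\bar\varrho$, with $K_0\ge1$ independent of $K_1$. On $\{A=0\}$, the difference $\varrho_k-\bar\varrho$ is a sum of a bounded number of terms
$$
y(t)\exp\{2\pi\ii k(j_1t+j_2u)\},\qquad(j_1,j_2)\ne(0,0),\quad|j_1|,|j_2|\le2.
$$
On $\{A=1\}$ and $\{A=2\}$ it is a sum of terms $y(c)\exp(2\pi\ii kj_1c)$ with $0<|j_1|\le2$, plus $O(1/k_n)$. In each case $y$ and $y/\bar\varrho$ have $BV$ norm at most $K$.

Call a pair $(k,l)$ separated if $|j_1k+j_2l|\ge n^2$ for all integers $(j_1,j_2)\ne(0,0)$ with $|j_1|,|j_2|\le2$. For such a pair, every product of two of the above terms oscillates in at least one variable with frequency at least $n^2$. Integrating by parts in that variable,
$$
\int\frac{\varrho_k\varrho_l}{\bar\varrho}=1+\int\frac{(\varrho_k-\bar\varrho)(\varrho_l-\bar\varrho)}{\bar\varrho}\le1+Kn^{-2}.
$$
For the other pairs the integral is at most $K_0$, and their proportion is at most $Kn^2/k_n$. Take $K_1=2K_0$. The mixture $P_{\rm mix}=k_n^{-1}\sum_kP_k^{\otimes n}$ then satisfies
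$$
1+\chi^2(P_{\rm mix},\bar P^{\otimes n})=\frac1{k_n^2}\sum_{k,l}\Big(\int\frac{\varrho_k\varrho_l}{\bar\varrho}\Big)^n\le(1+Kn^{-2})^n+Kn^22^{-n}\to1.
$$
Together with \eqref{chi}, this shows that the total variation distance between $P_{\rm mix}$ and $P_0^{\otimes n}$ is at most $1/2$, for small $\epsilon$ and large $n$. By \eqref{par} and \eqref{Fk}, every $F_k(t_0)$ exceeds $1-e^{-t_0}$ by at least $\epsilon^2h_0n^{-r}/2$. Le Cam's two-hypothesis bound gives a minimax risk of at least $n^{-r}/K$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andersen, P.K. \& Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item Athey, S., Imbens, G.W. \& Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.
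\item Bordes, L., Pardo, M.C., Paroissin, C. \& Patilea, V. (2020). Modified Cox regression with current status data. arXiv:2002.10412.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Groeneboom, P. \& Wellner, J.A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\item Hirshberg, D.A. \& Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\item Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statist. Sinica} 9, 501--519.
\item Kim, Y., Kim, B. \& Jang, W. (2010). Asymptotic properties of the maximum likelihood estimator for the proportional hazards model with doubly censored data. \emph{J. Multivariate Anal.} 101, 1339--1351.
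\item Lagakos, S.W., Barraj, L.M. \& De Gruttola, V. (1988). Nonparametric analysis of truncated survival data, with application to AIDS. \emph{Biometrika} 75, 515--523.
\item Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Mirzaei Salehabadi, S. \& Sengupta, D. (2015). Regression under Cox's model for recall-based time-to-event data in observational studies. \emph{Comput. Statist. Data Anal.} 92, 134--147.
\item Mirzaei Salehabadi, S. \& Sengupta, D. (2016). Nonparametric estimation of time-to-event distribution based on recall data in observational studies. \emph{Lifetime Data Anal.} 22, 473--503.
\item Mirzaei Salehabadi, S., Sengupta, D. \& Das, R. (2015). Parametric estimation of menarcheal age distribution based on recall data. \emph{Scand. J. Statist.} 42, 290--305.
\item Patilea, V. \& Rolin, J.-M. (2006). Product-limit estimators of the survival function for two modified forms of current-status data. \emph{Bernoulli} 12, 801--819.
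\item Robins, J.M. \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. \& van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A.W. \& Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Yefenof, J., Goldberg, Y., Wiler, J., Mandelbaum, A. \& Ritov, Y. (2018). Self-reporting and screening: data with current-status and censored observations. arXiv:1803.02402.
\item Zubizarreta, J.R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.
\end{list}

\end{document}
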